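# A two-point proof of minimaxity and admissibility for linear projections of a normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** The main theorem of Azriel and Schwartzman (2020) states that, for $\mathbf Z\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ in any dimension, $\tilde{\mathbf a}^T\mathbf Z$ is a minimax and admissible estimator of $\tilde{\mathbf a}^T\boldsymbol\mu$. We derive both assertions from one application of the Cauchy–Schwarz inequality, made where the bias of a competing estimator is nearly maximal. The proof needs no prior, no continuity of the risk, no differentiation under the integral sign and no differential inequality. It also gives a sharper statement: the maximal risk of any estimator exceeds the minimax risk by at least the square of its maximal bias.

**MSC 2010 subject classifications:** Primary 62C15, 62C20; secondary 62J05.

**Keywords and phrases:** Admissibility, minimaxity, linear projections, two-point inequality.

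**Contents:** 1. Introduction. 2. The natural estimator. 3. Application to regression. 4. Final remarks. Appendix A: Proofs.

## 1. Introduction

The theorem treated in this note arose in a brain imaging study, in which a behavioral score of 139 subjects was regressed on cortical thickness at some 80000 locations. The coefficients did not appear to be sparse, and Azriel and Schwartzman (2020) proposed to estimate one linear projection of them at a time, with no shrinkage. Their Theorem 1 supports this proposal: under normality and squared-error loss, the plug-in estimator of a projection is minimax and admissible.

Results of this kind have a long history. For a single normal mean there are two standard proofs, both presented in Lehmann and Casella (1998, Section 5.2). Blyth (1951) approximates the estimator by Bayes rules, and this is the route taken by Azriel and Schwartzman. Hodges and Lehmann (1951) use the Cramér–Rao bound to obtain a differential inequality for the bias of a competitor, and show that its only solution is zero. Blyth and Roberts (1972) study inequalities of Cramér–Rao type in admissibility proofs. For linear combinations of a multivariate normal mean, admissibility of linear estimators goes back at least to Cohen (1965).

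The argument of Hodges and Lehmann is the simplest earlier proof known to us, and the closest to ours. We keep its plan, which is to show that any competitor that is at least as good must be unbiased. Our tool is the two-point variance bound of Hammersley (1950) and Chapman and Robbins (1951), which we derive in the course of the proof. Bounding the variance in terms of the maximal bias is also an established idea; see Low (1995) and, for two-point bounds, Derumigny and Schmidt-Hieber (2023).

What we add is the choice of the two points. We start where the absolute bias is nearly maximal and take one small step against the sign of the bias. This removes the differential inequality and its analysis altogether. We have not seen this step elsewhere, although something so elementary may have been noticed before.

Section 2 states the theorem and compares the proofs. Section 3 transfers the result to regression, and Section 4 comments on the role of the dimension. The complete proofs are in Appendix A and rely on none of the results cited above.

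## 2. The natural estimator

Section 2.1 fixes the notation, which follows Azriel and Schwartzman (2020). The result is stated in Section 2.2, and the two earlier methods are discussed in Sections 2.3 and 2.4.

### 2.1. Model

We observe $\mathbf Z\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ in $\mathbb R^p$, where $\boldsymbol\Sigma$ is known and has rank $r\le p$. The target is $\theta=\tilde{\mathbf a}^T\boldsymbol\mu$ for a given vector $\tilde{\mathbf a}$, and $\hat\theta=\tilde{\mathbf a}^T\mathbf Z$ is called the natural estimator.

Write $\boldsymbol\Sigma=\boldsymbol\Gamma\boldsymbol\Lambda\boldsymbol\Gamma^T$, where $\boldsymbol\Gamma$ has $r$ orthonormal columns and $\boldsymbol\Lambda$ is diagonal and positive definite. Put

$$
\mathbf W=\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^T\mathbf Z,\qquad
\boldsymbol\eta=\boldsymbol\Lambda^{-1/2}\boldsymbol\Gamma^T\boldsymbol\mu,\qquad
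\mathbf b=\boldsymbol\Lambda^{1/2}\boldsymbol\Gamma^T\tilde{\mathbf a}.
$$

The vector $(\mathbf I-\boldsymbol\Gamma\boldsymbol\Gamma^T)\mathbf Z$ has zero covariance, so it almost surely equals its mean, which we denote by $\boldsymbol\mu_\perp$. Hence $\mathbf Z=\boldsymbol\mu_\perp+\boldsymbol\Gamma\boldsymbol\Lambda^{1/2}\mathbf W$ almost surely, and once $\boldsymbol\mu_\perp$ is fixed every estimator is a function of $\mathbf W$. Subtracting the constant $\tilde{\mathbf a}^T\boldsymbol\mu_\perp$ from the target and from all estimators changes no risk or bias, and leaves

$$
\mathbf W\sim N(\boldsymbol\eta,\mathbf I),\quad \boldsymbol\eta\in\mathbb R^r,\qquad
\theta=\mathbf b^T\boldsymbol\eta,\qquad \hat\theta=\mathbf b^T\mathbf W. \tag{1}
$$

The risk of $\hat\theta$ is the constant $\mathbf b^T\mathbf b=\tilde{\mathbf a}^T\boldsymbol\Sigma\tilde{\mathbf a}$. Since the conclusions below hold for each fixed $\boldsymbol\mu_\perp$, they also hold when $\boldsymbol\mu$ ranges over all of $\mathbb R^p$.

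For an arbitrary estimator $\tilde\theta$, denote the risk and the maximal risk by

$$
R(\boldsymbol\eta)=E_{\boldsymbol\eta}(\tilde\theta-\mathbf b^T\boldsymbol\eta)^2,\qquad M=\sup_{\boldsymbol\eta}R(\boldsymbol\eta).
$$

When $M<\infty$, denote the bias and the maximal bias by

$$
d(\boldsymbol\eta)=E_{\boldsymbol\eta}\tilde\theta-\mathbf b^T\boldsymbol\eta,\qquad D=\sup_{\boldsymbol\eta}|d(\boldsymbol\eta)|.
$$

### 2.2. Minimaxity, admissibility and maximal bias

An estimator can have smaller variance than $\hat\theta$ only if its mean responds to a small shift of the parameter by less than $\theta$ does. But then a shift in one of the two directions increases the absolute bias. Where the absolute bias is already at its largest this cannot happen, so the squared bias is paid there with no saving in variance. Appendix A.1 makes this precise and proves the following.

**Theorem 1.** *In Model (1), the following hold for every estimator $\tilde\theta$.*

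(I) (Minimaxity) $M\ge\mathbf b^T\mathbf b$.

(II) (Admissibility) *If $R(\boldsymbol\eta)\le\mathbf b^T\mathbf b$ for all $\boldsymbol\eta$, then $R(\boldsymbol\eta)=\mathbf b^T\mathbf b$ for all $\boldsymbol\eta$.*

(III) (Cost of bias) *If $M<\infty$, then $M\ge\mathbf b^T\mathbf b+D^2$.*

Parts (I) and (II) are Theorem 1 of Azriel and Schwartzman (2020), for every $p$ and every rank. Part (III) is obtained on the way. It is sharp for each value of $D$, because $\hat\theta+c$ has bias $c$ and risk $\mathbf b^T\mathbf b+c^2$.

### 2.3. Comparison to the limiting Bayes proof

Azriel and Schwartzman (2020, Appendix D.2) use the priors $N(\mathbf 0,k\mathbf I)$ on $\mathbb R^r$. Under these priors, the Bayes risk of $\hat\theta$ exceeds the optimal one by $\mathbf b^T\mathbf b/(k+1)$. By continuity of the risk, a dominating estimator would gain a fixed amount on some box. A contradiction follows if the excess is negligible relative to the prior mass of that box.

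They take this mass to be of order $k^{-1/2}$, but in $\mathbb R^r$ it is of order $k^{-r/2}$. The last ratio in their display (20) is therefore of order $k^{r/2-1}$, and the admissibility argument as printed covers only $r=1$. It can be repaired by placing the priors on a line parallel to $\mathbf b$ through a point of strict improvement. The repaired proof still needs the Bayes rules, their risks, continuity of the competitor's risk and a comparison of two rates. Our proof has none of these steps.

### 2.4. Comparison to the Hodges–Lehmann proof

Suppose that $\|\mathbf b\|=1$ and $R\le1$, and let $g(t)=d(\boldsymbol\eta+t\mathbf b)$. In the method of Hodges and Lehmann one first justifies differentiation under the integral sign, so that the Cramér–Rao bound gives

$$
g(t)^2+\{1+g'(t)\}^2\le1 .
$$

This inequality must then be solved. It shows that $g$ is bounded and nonincreasing. The mean value theorem supplies sequences tending to $+\infty$ and to $-\infty$ along which $g'\to0$. The inequality forces $g\to0$ along both, and monotonicity gives $g\equiv0$.

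Our proof retains the Cauchy–Schwarz step that underlies the Cramér–Rao bound. It drops both the regularity argument that precedes that step and the analysis that follows it. The only property of the bias function that it uses is boundedness.

The choice of points is what makes this possible. For two arbitrary points whose targets differ by $h$, the triangle inequality guarantees only that the means of $\tilde\theta$ differ by $h-2D$, which says nothing for small $h$. Stepping against the sign of the bias improves this to $h+|d(\boldsymbol\eta)|-D$, and the last two terms cancel as $|d(\boldsymbol\eta)|$ approaches $D$.

## 3. Application to regression

Let $\mathbf Y\sim N(\mathbf X\boldsymbol\beta,\sigma^2\mathbf I)$, where $\mathbf X$ is a fixed $n\times p$ matrix of any rank, $\boldsymbol\beta\in\mathbb R^p$, and $\sigma>0$ is known. Let $\mathbf a$ belong to the row space of $\mathbf X$, so that $\mathbf a^T\boldsymbol\beta$ is identifiable. We write $\mathbf A^-$ for the Moore–Penrose inverse of $\mathbf A$.

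**Corollary 1.** *Under squared-error loss, $\mathbf a^T(\mathbf X^T\mathbf X)^-\mathbf X^T\mathbf Y$ is minimax and admissible for $\mathbf a^T\boldsymbol\beta$ among all estimators based on $\mathbf Y$.*

Azriel and Schwartzman (2020, Corollary 1) state this for competitors that are functions of $\mathbf X^T\mathbf Y$. That restriction could also be removed by sufficiency, but with the present proof it does not arise.

## 4. Final remarks

Only two parameter points are compared at a time, and they differ by a multiple of $\mathbf b$. This is why the dimension plays no part in the proof.

There is no conflict with the inadmissibility of $\mathbf W$ as an estimator of the whole vector $\boldsymbol\eta$ when $r\ge3$ (Stein, 1956). Theorem 1(III) shows that each biased coordinate of a shrinkage estimator has risk above 1 somewhere. Different coordinates may incur this cost at different values of $\boldsymbol\eta$, so their total risk can stay below $r$. A single projection has no other coordinates to compensate for it.

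## Appendix A: Proofs

### A.1. Proof of Theorem 1

We may assume $M<\infty$, since otherwise there is nothing to prove. Then $Var_{\boldsymbol\eta}(\tilde\theta)=R(\boldsymbol\eta)-d(\boldsymbol\eta)^2\ge0$, so $D^2\le M<\infty$. This settles the case $\mathbf b=\mathbf 0$. Otherwise, dividing $\mathbf b$ and $\tilde\theta$ by $\|\mathbf b\|$, we may assume $\|\mathbf b\|=1$.

Fix $\boldsymbol\eta$ and $h>0$. Choose $s\in\{-1,1\}$ with $s\,d(\boldsymbol\eta)=|d(\boldsymbol\eta)|$, and let $\boldsymbol\eta'=\boldsymbol\eta-sh\mathbf b$. Then

$$
s\,(E_{\boldsymbol\eta}\tilde\theta-E_{\boldsymbol\eta'}\tilde\theta)
=h+|d(\boldsymbol\eta)|-s\,d(\boldsymbol\eta')\ \ge\ h+|d(\boldsymbol\eta)|-D .
$$

The likelihood ratio of $\boldsymbol\eta'$ to $\boldsymbol\eta$ is $L=\exp\{-sh\,\mathbf b^T(\mathbf W-\boldsymbol\eta)-h^2/2\}$. Under $\boldsymbol\eta$ the variable $\mathbf b^T(\mathbf W-\boldsymbol\eta)$ is standard normal, so $L$ has mean $1$ and variance $e^{h^2}-1$. Since $E_{\boldsymbol\eta'}\tilde\theta-E_{\boldsymbol\eta}\tilde\theta=Cov_{\boldsymbol\eta}(\tilde\theta,L)$, the Cauchy–Schwarz inequality gives

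$$
h+|d(\boldsymbol\eta)|-D\ \le\ \sqrt{R(\boldsymbol\eta)-d(\boldsymbol\eta)^2}\;\sqrt{e^{h^2}-1}
\qquad\text{for all }\boldsymbol\eta\text{ and all }h>0. \tag{2}
$$

**Parts (I) and (III).** In (2), bound $R(\boldsymbol\eta)$ by $M$. Keeping $h$ fixed, let $\boldsymbol\eta$ run through a sequence along which $|d(\boldsymbol\eta)|\to D$. This yields

$$
M-D^2\ \ge\ \frac{h^2}{e^{h^2}-1}.
$$

The right side tends to $1$ as $h\to0$. Hence $M\ge1+D^2\ge1$.

**Part (II).** If $R\le1$ everywhere, then $D=0$ by Part (III). Now (2) reads $R(\boldsymbol\eta)\ge h^2/(e^{h^2}-1)$, and letting $h\to0$ gives $R(\boldsymbol\eta)\ge1$ for every $\boldsymbol\eta$. □

### A.2. Proof of Corollary 1

The preceding proof uses only one property of the parameter set: together with $\boldsymbol\eta$, it contains $\boldsymbol\eta\pm h\mathbf b$ for all $h>0$. Theorem 1 therefore remains true when $\boldsymbol\eta$ ranges over a linear subspace containing $\mathbf b$.

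Take $\mathbf W=\mathbf Y/\sigma$, $\boldsymbol\eta=\mathbf X\boldsymbol\beta/\sigma$ and $\mathbf b=\sigma\mathbf X(\mathbf X^T\mathbf X)^-\mathbf a$. Then $\mathbf W\sim N(\boldsymbol\eta,\mathbf I)$, and $\boldsymbol\eta$ ranges over the column space of $\mathbf X$, which contains $\mathbf b$. The matrix $(\mathbf X^T\mathbf X)^-\mathbf X^T\mathbf X$ is the orthogonal projection onto the row space of $\mathbf X$, which contains $\mathbf a$. Thus $\mathbf b^T\boldsymbol\eta=\mathbf a^T\boldsymbol\beta$, and $\mathbf b^T\mathbf W$ is the stated estimator. □
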